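# Two Charts, Many Switches: The Cost of Decoupling Geometry from Appearance

Claude

*Autonomous unpublished manuscript*

## Abstract

In a model that is linear in appearance and nonlinear in geometry, curvature prevents a single appearance chart from making the two tangent blocks orthogonal. We ask how many fixed charts keep their correlation below $\varepsilon$ everywhere, and how often a moving state must switch among them. Two charts suffice for every smooth full-rank model, in every geometry dimension $m$. With $2\le k\le m$ charts, $O(\varepsilon^{-(m-1)/(k-1)})$ switches per unit path length are enough. Gaussian mixtures nearly attain this exponent. With $m$ moving centers, any two charts need at least order $\varepsilon^{-(m-\sqrt{2m}-1)}$ switches in the worst case, and their switching surface has area of at least that order. A third chart lowers the optimal area to $\Theta(1/\varepsilon)$ for every curved model. For a family of phase models we determine the switching rate for all $k\ge2$: it has order $\varepsilon^{-k/(k-1)}$ when $2k\le m$, and $\varepsilon^{-1}$ otherwise.

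## 1 Introduction

A geometry-dependent change of color coordinates preserves a Gaussian representation but changes the angle between its geometry and appearance tangents. If their canonical correlation is $\rho$, the best blockwise scaling leaves condition number $(1+\rho)/(1-\rho)$. Anonymous (2026, Appendices K–L) shows that the curvature of a connection limits how small one chart can make $\rho$.

That paper also finds an escape in one example, with two geometry parameters and one complex amplitude. There, the better of two fixed charts has arbitrarily small correlation at every point. The construction uses the single angular component of that example's connection and does not cover Gaussian mixtures. Its charts alternate rapidly, and no lower bound on the alternation is proved. Switches matter because diagonal optimizer memory cannot in general be carried exactly between charts. We therefore ask: *can a fixed library of charts decouple every model, and how much switching does this require?*

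**Contributions.** We prove that two charts always suffice, and bound the switching cost for every library size. For Gaussian mixtures we prove a lower bound whose exponent matches to leading order in the number of centers. We show that a third chart removes the dimension from the exponent of the interface area, though not from that of the worst-case rate. For phase models we obtain exact exponents. The constructions use linear charts, while the lower bounds allow nonlinear ones.

## 2 Charts, Frames and Switching Costs

**Linear heads.** A *head* is a model $f(g,c)=\Phi(g)c$ with appearance $c\in\mathbb R^N$ and geometry $g\in Q$. Here $Q\subset\mathbb R^m$, $m\ge2$, is compact and convex with nonempty interior. The maps $\Phi(g)$ are injective, take values in a real Hilbert space, and depend smoothly on $g$ near $Q$. Let $\Pi$ be the orthogonal projector onto their range. We assume full joint rank on a nonempty open cone $\Gamma\subset\mathbb R^N\setminus\{0\}$: for some $\kappa>0$,

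$$\|(I-\Pi)(\partial_v\Phi)c\|\ge\kappa|v||c|\qquad(g\in Q,\ c\in\Gamma,\ v\in\mathbb R^m).\tag{1}$$

**Connection and curvature.** Put $D=\Phi^*\Phi$ and $U=\Phi D^{-1/2}$. The skew matrix-valued form $A=U^*dU$ defines a connection $\nabla=d+A$. Its curvature $F=dA+A\wedge A=dU^*\wedge(I-\Pi)dU$ has components

$$F_{ij}=D^{-1/2}\big[\partial_i\Phi^*(I-\Pi)\partial_j\Phi-\partial_j\Phi^*(I-\Pi)\partial_i\Phi\big]D^{-1/2}.\tag{2}$$

The head is *curved* if $F\not\equiv0$ on $Q$. A *frame* is a smooth map $g\mapsto S(g)\in SO(N)$.

**Safe sets.** A *chart* is a smooth map $c=C(g,q)$ such that each $C(g,\cdot)$ is a diffeomorphism of $\mathbb R^N$. Its coupling $\rho_C(g,c)$ is the largest canonical correlation between the spans of the $g$-derivatives and the $q$-derivatives of the output. Its *safe set* is

$$Z(C,\varepsilon)=\{g\in Q:\ \rho_C(g,c)\le\varepsilon\text{ for all }c\in\Gamma\}.$$

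**Worst-case switching.** A library of $k$ charts has *radius* $\delta\in(0,1]$ if every set $Q\cap B(g,\delta)$, $g\in Q$, lies in one safe set. Balls are open. Let $\sigma_k(\varepsilon)$ be the infimum of $1/\delta$ over such libraries.

Up to a factor $2k$, this is the best worst-case number of switches per unit path length. A chart can be held until the geometry has moved by $\delta$. Conversely, if a $\delta$-ball lies in no safe set, then a closed tour of length at most $2k\delta$ visits an unsafe point of every chart. It forces a switch on each lap.

**Interface area.** A smooth partition of unity $\varphi_1,\dots,\varphi_k$ on $Q$ is *safe* if $\varphi_j$ vanishes outside $Z(C_j,\varepsilon)$. Write $|d\varphi|=\sum_j|d\varphi_j|$ and define

$$P_k(\varepsilon)=\inf\int_Q|d\varphi|,$$

where the infimum is over libraries and safe partitions. By the coarea formula, this is a smoothed area of the switching surfaces. It is the average-case counterpart of $\sigma_k$, since area is proportional to the mean number of crossings by a random line.

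Throughout, $k\ge2$ and $\varepsilon$ is sufficiently small. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the head, $Q$, $\Gamma$ and $k$. They never depend on $\varepsilon$ or on the charts.

## 3 Chart Libraries and Their Limits

### 3.1 Two charts decouple every head

**Theorem 1 (universal libraries).** Every head satisfies

$$\sigma_k(\varepsilon)\lesssim\varepsilon^{-\max\{1,\,(m-1)/(k-1)\}},\qquad P_3(\varepsilon)\lesssim\varepsilon^{-1}.\tag{3}$$

Every curved head satisfies $\varepsilon^{-1}\lesssim P_k(\varepsilon)\lesssim\sigma_k(\varepsilon)$. For curved heads, therefore, $\sigma_k\asymp\varepsilon^{-1}$ when $k\ge m$, and $P_k\asymp\varepsilon^{-1}$ when $k\ge3$.

The construction cuts thin, staggered pieces out of one chart's region and assigns them to other charts. Each piece is small enough for its new chart to handle. Together the pieces force long detours in what remains, which gives the original chart room to absorb the curvature. Appendix B gives the construction.

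### 3.2 Gaussian mixtures pay for their dimension

Let $\gamma_\mu(x)=e^{-(x-\mu)^2/2}\in L^2(\mathbb R)$. The *Gaussian head* is

$$f(g,c)=\sum_{i=1}^m\gamma_{g_i}\otimes c_i,\qquad c_i\in\mathbb R^p,\qquad Q\subset\{g_1<\dots<g_m\}.$$

Its cone is $\Gamma=\{\min_i|c_i|>\kappa_0\max_i|c_i|\}$ for a fixed $\kappa_0\in(0,1)$.

**Theorem 2 (dimension-dependent cost).** Suppose the matrices $F_{ij}$, $i<j$, are linearly independent at some point of $Q$. Let $r$ be the largest integer with $r(r+1)/2\le m$. Then

$$\sigma_k(\varepsilon)\gtrsim\varepsilon^{\,1-(m-r)/(k-1)},\qquad P_2(\varepsilon)\gtrsim\varepsilon^{-(m-r-1)}.\tag{4}$$

The Gaussian head satisfies (1), and it satisfies this hypothesis at every point, for every channel count $p$.

Since $r<\sqrt{2m}$, the exponents for $\sigma_k$ in (3) and (4) have ratio tending to one as $m\to\infty$ with $k$ fixed. For 100 centers, the two-chart interface exponent lies between 86 and 99, whereas the three-chart interface exponent is 1. Appendix C proves the theorem.

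Over all heads, the upper bound is tighter still.

**Proposition 3 (a nearly extremal head).** For every even $m$, some head satisfies $\sigma_k(\varepsilon)\gtrsim\varepsilon^{\,1-(m-1)/(k-1)}$ for all $k$.

### 3.3 Phase heads obey an exact law

For even $m$, let $Q$ lie in the open unit ball of $\mathbb C^{m/2}$. The *phase head* is

$$f(z,c)=c\,\big(\sqrt{1-|z|^2},\,z\big),\qquad c\in\Gamma=\mathbb C\setminus\{0\}.$$

For $m=2$, this is the one-head model of Anonymous (2026) after a radial change of variable.

**Theorem 4 (sharp phase law).** Every head with $N=2$ satisfies $\sigma_k(\varepsilon)\lesssim\varepsilon^{-k/(k-1)}$, whatever $m$ is. For the phase head,

$$\sigma_k(\varepsilon)\asymp\begin{cases}\varepsilon^{-k/(k-1)},&2k\le m,\\ \varepsilon^{-1},&2k>m,\end{cases}\qquad P_2(\varepsilon)\asymp\sigma_2(\varepsilon).\tag{5}$$

Thus the order $1/\varepsilon$ seen in the planar example is unavoidable. In every even dimension from four onward, two charts cost exactly order $\varepsilon^{-2}$. Appendix D proves Theorem 4 and Proposition 3.

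## 4 Transfer and Scope

**Images and volumes.** Consider $n$ isotropic Gaussians of common width with distinct moving centers in $\mathbb R^e$, $e\ge2$. Theorem 1 applies with $m=en$. The bound on $\sigma_k$ in Theorem 2 holds with $m$ replaced by $n$ (Appendix C.4). The two-chart exponent is therefore linear in the number of atoms here too.

**What remains open.** We do not determine the exact Gaussian exponent. For $k\le m$, the exponents for $\sigma_k$ in (3) and (4) differ by $1+(r-1)/(k-1)$. For the worst head in even dimension, the gap is at most one.

**Limits of the model.** The statements are asymptotic for a fixed head, and the constants in (4) can be very small when atoms barely overlap. Collisions are excluded. Safety is required on a whole cone, including arbitrarily faint appearances, and the treatment of nonlinear charts uses this. We make no claim that a particular optimizer follows a worst-case path.

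## 5 Related Work

Exact orthogonalization is generally overdetermined for several parameters of interest (Cox & Reid, 1987). The coupling and curvature framework used here, and the planar two-chart example, come from Anonymous (2026).

Alberti (1991) prescribes a gradient outside a set of small measure. De Masi & Marchese (2024) refine this, and Alberti, Massaccesi & Merlo (2025) study its regularity trade-offs. Those results concern one function and an exceptional set, whereas we cover every point with finitely many frames and price the transitions. Lemma B.1 is a finite-scale relative of Alberti's construction and of the width functions of Alberti, Csörnyei & Preiss (2010). Its use for phases was suggested by the scaling in Donaldson (1996). The initial shifted-grid cover is classical (Ostrand, 1965). Karasev (2011) bounds a different quantity for colorings of a cube, the size of monochromatic components.

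Representing a cohomology class by forms of high weight is a method of Gromov (1996) and Rumin (1999); see Pansu (2016) and Balogh, Kozhevnikov & Pansu (2025). Lemma C.1 also follows from Sigg (1996), and we include a direct proof. Gluing frames into a Stiefel-valued map follows Narasimhan & Ramanan (1961). Appendix D quantifies the classical cup-length obstruction using transgression (Chern & Simons, 1974). The new steps are the quantitative cutting and reassignment scheme, and the use of these tools to bound switching.

## 6 Conclusion

Curvature never forces a library of more than two charts, but it can force very frequent switching. For one complex amplitude, the switching exponent is at most two. For Gaussian mixtures and any fixed library size, it grows linearly with the number of centers. Three charts always achieve the optimal order of interface area for a curved head.

# Appendix

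| Question | Result | Appendix |
|---|---|---|
| Why is switching necessary? | Lower bound in Theorem 1 | A |
| How are libraries built? | Upper bounds in Theorem 1 | B |
| Why are Gaussians expensive? | Theorem 2 | C |
| When are the exponents sharp? | Theorem 4, Proposition 3 | D |

## A From Charts to Frames

### A.1 Nonlinear charts reduce to frames

Write $y=D^{1/2}c$, so that $f=Uy$. At fixed $q$, the geometry derivative splits orthogonally as $\partial_vf=U\nabla_vy+N_v$, where $N_v=(I-\Pi)(\partial_v\Phi)c$. The appearance derivatives span the range of $U$. Hence

$$\rho_C=\max_{|v|=1}\frac{|\nabla_vy|}{(|\nabla_vy|^2+\|N_v\|^2)^{1/2}}.\tag{6}$$

By (1) and compactness, $\|N_v\|\asymp|y|$ for unit $v$ and $c\in\Gamma$.

**Lemma A.1 (frame reduction).** (i) For a frame $S$, the chart $c=D^{-1/2}Sq$ has coupling $O(\|\nabla S(g)\|)$ on $\Gamma$. (ii) For every chart $C$, there is a frame $S$ with $\|\nabla S\|\lesssim\varepsilon$ on $Z(C,\varepsilon)$.

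*Proof.* Part (i) follows from (6). For (ii) we linearize at zero appearance, as in Anonymous (2026, K.5). Let $q=\psi(g,y)$ invert the chart. Then

$$\nabla_vy=A_vy-(\partial_y\psi)^{-1}\partial_v\psi .$$

At a safe $g$, (6) bounds this by $O(\varepsilon|y|)$ on $D^{1/2}\Gamma$. Letting $y\to0$ along a ray gives $\partial_v\psi(g,0)=0$. Dividing by $|y|$ and taking the limit again gives

$$|(A_v-W^{-1}\partial_vW)y|\lesssim\varepsilon|y|\quad\text{on }D^{1/2}\Gamma,\qquad W(g)=\partial_y\psi(g,0).$$

Since $\Gamma$ contains a basis, $T=W^{-1}$ satisfies $\|(\nabla T)T^{-1}\|\lesssim\varepsilon$ at $g$.

By Gram–Schmidt, $T=SM$ smoothly, with $S$ orthogonal and $M$ upper triangular. Then

$$S^\top(\nabla T)T^{-1}S=S^\top\nabla S+(dM)M^{-1}.$$

The last term is upper triangular and $S^\top\nabla S$ is skew. So the entries below the diagonal on the left determine $S^\top\nabla S$, and $\|\nabla S\|\lesssim\varepsilon$. Change the sign of one column if $\det S=-1$. □

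### A.2 Gluing frames

The *standard partition at scale $R$* on $\mathbb R^d$ is a smooth partition of unity $\psi_i$ with $\psi_i$ supported in $B(z_i,R)$ and $\sum_i|d\psi_i|\lesssim1/R$. The centers $z_i$ form the lattice $(R/\sqrt d)\mathbb Z^d$.

If a library has radius $\delta$, group the standard partition at scale $\delta/2$ by safe set. This gives a safe partition with

$$|d\varphi|\lesssim1/\delta.\tag{7}$$

In particular, $P_k\lesssim\sigma_k$.

Every lower bound below starts from a safe partition $\varphi$ and the frames $S_j$ of Lemma A.1. Put $\alpha_j=(\nabla S_j)S_j^\top$. The connection form $A-\alpha_j=-dS_j\,S_j^\top$ is flat. Therefore $F=d_A\alpha_j-\alpha_j\wedge\alpha_j$, where $d_A\alpha=d\alpha+A\wedge\alpha+\alpha\wedge A$. Set

$$\alpha=\sum_j\varphi_j\alpha_j,\qquad G=-\sum_jd\varphi_j\wedge\alpha_j.$$

In the interior of $Q$, $d\varphi_j$ vanishes wherever $\varphi_j$ does. Hence

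$$F=G+d_A\alpha+O(\varepsilon^2),\qquad|\alpha|\lesssim\varepsilon,\qquad|G|\lesssim\varepsilon|d\varphi|.\tag{8}$$

Since $\sum_jd\varphi_j=0$, **any wedge product containing $k$ factors from the span of the $d\varphi_j$ vanishes.**

*Proof of the lower bound in Theorem 1.* Choose an entry of $F$ and an $(m-2)$-form supported in the interior of $Q$ whose wedge product has integral one. Pair (8) with this form and integrate $d\alpha$ by parts. This gives $1\lesssim\varepsilon+\varepsilon\int|d\varphi|$. □

## B Constructing Libraries

### B.1 Cutting and smoothing

Fix a smooth one-form $\omega$ on $\mathbb R^d$ with $|d\omega|\le\beta$. Theorem 1 needs only $\omega=0$, while Theorem 4 needs the general case. With integrals along segments, put

$$\Delta u(x,y)=u(y)-u(x)+\int_x^y\omega,\qquad\ell_z(x)=-\int_z^x\omega.$$

Stokes' theorem on a triangle gives

$$|\Delta\ell_z(x,y)|\le\tfrac12\beta\,|x-z|\,|x-y|.\tag{9}$$

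Call $u$ *$(\lambda,\delta)$-slow* on $X$ if $|\Delta u(x,y)|\le\lambda|x-y|$ whenever $x,y\in X$ and $|x-y|\le\delta$. Call a set *$(R,\delta)$-scattered* if it is a union of pieces, each inside a ball of radius $R$, with points of different pieces more than $\delta$ apart. Below, $L\ge1$ depends only on $d$.

**Lemma B.1 (cutting).** Let $0<\delta\le R$ and $\lambda>0$. Let $u$ be $(\lambda,\delta)$-slow on $X$, and put $w=\lambda\delta+\beta R^2$. There are an $(R,\delta)$-scattered set $J\subset X$ and an $(Lw/R,\delta)$-slow function $u'$ on $X\setminus J$ with $|u'-u|\le Lw$.

*Proof.* Use the standard partition at scale $R$. Write $B_i=B(z_i,R)$, $\ell_i=\ell_{z_i}$ and $v_i=u-\ell_i$. Since $v_i(y)-v_i(x)=\Delta u(x,y)-\Delta\ell_i(x,y)$,

$$|v_i(y)-v_i(x)|\le w\qquad(x\in X\cap B_i,\ y\in X,\ |x-y|\le\delta).\tag{10}$$

Call $i\ne j$ neighbors if $|z_i-z_j|\le3R$. Each index has at most $M=M(d)$ neighbors. For neighbors and $x\in X\cap B_i$, (9) gives

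$$|v_i(x)-v_j(x)-\ell_j(z_i)|=|\Delta\ell_j(z_i,x)|\le2w.\tag{11}$$

Set $h=11Mw$. Choose offsets $t_i$, one at a time, so that all neighbors satisfy

$$\operatorname{dist}\big(t_i-t_j-\ell_j(z_i),\,h\mathbb Z\big)>5w.\tag{12}$$

The condition is symmetric because $\ell_j(z_i)=-\ell_i(z_j)$. Each earlier neighbor excludes an arc of length $10w$ from $\mathbb R/h\mathbb Z$, so a choice always exists.

Let $J$ be the union of the pieces

$$J_i=\{x\in X\cap B_i:\ \operatorname{dist}(v_i(x)-t_i,h\mathbb Z)\le w\}.$$

Suppose $x\in J_i$ and $y\in J_j$, with $i\ne j$ and $|x-y|\le\delta$. Then $i$ and $j$ are neighbors. By (10), $v_j(x)-t_j$ is within $2w$ of $h\mathbb Z$. Together with $x\in J_i$ and (11), this contradicts (12). So $J$ is scattered.

Let $s_i(x)$ be the largest element of $t_i+h\mathbb Z$ not exceeding $v_i(x)$, and set

$$u'=\sum_i\psi_i\,(\ell_i+s_i).$$

Each $\ell_i+s_i$ is within $h$ of $u$, and so is $u'$. Take $x,y\in X\setminus J$ with $|x-y|\le\delta$. If $\psi_i(x)>0$, then $x\notin J_i$ and (10) give $s_i(y)=s_i(x)$. Therefore

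$$\Delta u'(x,y)=\sum_i\psi_i(x)\Delta\ell_i(x,y)+\sum_i\big(\psi_i(y)-\psi_i(x)\big)(\ell_i+s_i-u)(y).$$

The two sums are bounded by $\beta R|x-y|$ and $O(h|x-y|/R)$, respectively. □

**Lemma B.2 (smoothing).** Let $u$ be $(\lambda,\delta)$-slow on $X$. There is a smooth $\tilde u$ on $\mathbb R^d$ with $|d\tilde u+\omega|\le L(\lambda+\beta\delta)$ on the open $\delta/8$-neighborhood of $X$. If $\omega=0$, then at each point $x$ of that neighborhood, $\tilde u(x)$ is a convex combination of values of $u$ on $X\cap B(x,\delta)$.

*Proof.* Use the standard partition at scale $\delta/8$. If $X$ meets $B(z_i,\delta/4)$, choose $x_i$ in the intersection and put $e_i=u(x_i)+\ell_{x_i}$. Otherwise put $e_i=0$. Let $\tilde u=\sum_i\psi_ie_i$.

At a point $x$ of the neighborhood, every $i$ with $x\in B(z_i,\delta/8)$ has $|x_i-x|<3\delta/8$. For such indices, (9) and slowness give $|de_i+\omega|\le\beta\delta$ and $|e_i-e_j|\le\lambda\delta+\beta\delta^2$ at $x$. Fix one such $j$ and use

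$$d\tilde u+\omega=\sum_i\psi_i(de_i+\omega)+\sum_i(e_i-e_j)\,d\psi_i.\qquad\square$$

### B.2 Slowing one coordinate at a time

Now take $\omega=0$. A *labeling* is a partition $\mathbb R^d=X_1\sqcup\dots\sqcup X_k$. Say that label $j$ *slows coordinate $b$ at radius $R$* if some smooth $u$ on $\mathbb R^d$ satisfies

$$|u-x_b|+|du|\lesssim\varepsilon\quad\text{on the open }R\text{-neighborhood of }X_j.$$

The implied constant may grow in each of the finitely many steps below. It stays independent of $\varepsilon$ and $R$.

**Lemma B.3 (shifted grids).** If $s\le\min\{d,k-1\}$, there is a labeling in which every label slows coordinates $1,\dots,s$ at radius $\varepsilon/(4k)$.

*Proof.* Label $x$ by the first $j$ such that $\operatorname{dist}(x_b/\varepsilon-j/k,\mathbb Z)\ge1/(2k)$ for all $b\le s$. Each $b$ excludes at most one $j$, so a label exists. Choose a smooth $\tau$ with $|\tau(t)-t|\le1$, and with $\tau'(t)=0$ whenever $\operatorname{dist}(t,\mathbb Z)\ge1/(4k)$. Take $u=\varepsilon\tau(x_b/\varepsilon-j/k)$. □

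**Lemma B.4 (one more coordinate).** Fix a labeling, a radius $R\le\varepsilon$, a coordinate $b$ and a set $T$ of labels. One can change labels inside $\bigcup_{j\in T}X_j$ so that, at some radius $R'\asymp R\varepsilon^{1/(k-1)}$:

1. each label slows every coordinate that it previously slowed at radius $R$;
2. each label in $T$ slows coordinate $b$.

*Proof.* Put $\delta=R\varepsilon^{1/(k-1)}/(8kL)$. For $n\in\mathbb Z$, let

$$W_n=\{2nR\le x_b\le(2n+1)R\}.$$

The *owner* of this slab is the label $j\equiv n\pmod k$.

*Reassignment.* If the owner $j$ lies in $T$, start from the $(1,\delta)$-slow function $x_b$ on $X_j\cap W_n$. Apply Lemma B.1 with radius $R/4$ a total of $k-1$ times, each time to the remaining set. Each application multiplies $\lambda$ by $4L\delta/R\le\varepsilon^{1/(k-1)}$ and moves the function by at most $L\delta$.

This produces $k-1$ scattered sets and a remainder $Y_n$. The remainder carries an $(\varepsilon,\delta)$-slow function $u_n$ with $|u_n-x_b|\le R/8$. Give the scattered sets the $k-1$ labels other than $j$, one each.

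For any label $j$, let $I_j$ be the set newly labeled $j$. It contains at most one scattered set from each slab, and the slabs are at least $R$ apart. So $I_j$ is $(R/4,\delta)$-scattered. It avoids the slabs owned by $j$.

*Old coordinates.* Suppose $u$ shows that $j$ slowed coordinate $b'$. Keep $u$ on the old $X_j$ and on every piece of $I_j$ within distance $\delta$ of it. A segment of length at most $\delta$ from such a point stays within $2\delta+R/2<R$ of $X_j$, where $|du|\lesssim\varepsilon$.

Every other piece of $I_j$ is more than $\delta$ from the rest of $X_j\cup I_j$. On it, use a constant equal to the $b'$-coordinate of one of its points. The resulting function on $X_j\cup I_j$ is $(O(\varepsilon),\delta)$-slow and within $O(\varepsilon)$ of $x_{b'}$.

*The new coordinate.* Let $j\in T$ and $n\equiv j$. The new class of $j$ meets $W_n$ exactly in $Y_n$. On $Y_n$, put

$$u=2nR+2kR\,\operatorname{clip}_{[0,1]}\!\Big(\frac{u_n-2nR-R/4}{R/2}\Big).$$

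Between $W_n$ and $W_{n+k}$, put $u=2(n+k)R$. Within $R/8$ of either face of $W_n$, the first formula equals the adjacent constant. Since $\delta\le R/8$, the function $u$ is $(4k\varepsilon,\delta)$-slow on the new class. Also $|u-x_b|\le2kR$.

Apply Lemma B.2 to all these functions and take $R'=\delta/8$. □

### B.3 From slow coordinates to frames

Set $d=m-1$ and write $g=(x,t)$.

**Lemma B.5 (nearly parallel frames).** If label $j$ slows all $d$ coordinates at radius $R$, then some frame satisfies $\|\nabla S\|\lesssim\varepsilon$ at all $(x,t)\in Q$ with $\operatorname{dist}(x,X_j)<R$.

*Proof.* Extend $A$ to $\mathbb R^m$ by a cutoff. Solve $\partial_tS_0=-A_mS_0$ with $S_0(x,0)=I$. Then $A'=S_0^\top\nabla S_0=\sum_{b\le d}A'_b\,dx_b$ is skew and has no $dt$ component.

Let $u_b$ be the slowing functions, and put

$$\Xi=\sum_{b\le d}(u_b-x_b)A'_b,\qquad S=S_0e^\Xi.$$

On the stated set, $\Xi=O(\varepsilon)$ and $d\Xi=-A'+O(\varepsilon)$. Hence $\nabla S=S_0(de^\Xi+A'e^\Xi)=O(\varepsilon)$. □

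### B.4 Proof of the upper bounds in Theorem 1

It suffices to achieve coupling $O(\varepsilon)$ and then rescale $\varepsilon$ by a constant.

**Switching rate.** Start from Lemma B.3 with $s=\min\{d,k-1\}$. Apply Lemma B.4 to each of the other $d-s$ coordinates, with $T$ the set of all labels. The final radius has order

$$\varepsilon^{1+(d-s)/(k-1)}=\varepsilon^{\max\{1,\,d/(k-1)\}}.$$

Lemmas B.5 and A.1 give a library with this radius.

**Three-chart area.** Put $R=\varepsilon^{1+d/2}$ and $e_b(x)=\operatorname{dist}(x_b,\varepsilon\mathbb Z)$. Define an initial labeling as follows:

- $X_3$ is the set where at least two of the $e_b$ are at most $10R$.
- $X_2$ is the set outside $X_3$ where some $e_b\le3R$.
- $X_1$ is the rest.

Both $X_1$ and $X_2$ are $(d\varepsilon,R)$-scattered. Their pieces lie in individual grid cells and along individual grid facets, respectively. Applying Lemma B.2 to functions that are constant on each piece shows that labels 1 and 2 slow every coordinate at radius $R/8$.

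Apply Lemma B.4 to all $d$ coordinates with $k=3$ and $T=\{3\}$. All labels then slow all coordinates at a radius $R'\asymp R\varepsilon^{d/2}$. Labels have changed only inside the initial $X_3$.

Group the standard partition at scale $R'$ by the final labels of its centers, and extend it constantly in $t$. By Lemmas B.5 and A.1, the result is safe. Its derivative is $O(1/R')$. The derivative vanishes unless $x$ is within $R'$ of the initial $X_3$ or of a hyperplane on which some $e_b=3R$. In $Q$, these sets have volumes $O(R^2/\varepsilon^2)$ and $O(R'/\varepsilon)$. Thus

$$\int_Q|d\varphi|\lesssim\frac{R^2}{\varepsilon^2R'}+\frac1\varepsilon\asymp\frac1\varepsilon.\qquad\square$$

## C The Dimension-Dependent Lower Bound

### C.1 An algebraic vanishing lemma

Consider the exterior algebra on generators $x_i$ ($i\le m$), $y_{ij}=-y_{ji}$ ($i\ne j$), and finitely many $z_l$. An element has bidegree $(a,b)$ if it has degree $a$ in the $x$'s and degree $b$ in the other generators. Let $d_0$ be the antiderivation with $d_0y_{ij}=x_ix_j$ and $d_0x_i=d_0z_l=0$.

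**Lemma C.1 (exactness).** If $b<a(a-1)/2$, every $d_0$-closed element of bidegree $(a,b)$ is $d_0$-exact.

*Proof.* Make the monomials orthonormal. Identify each generator with left multiplication by it, so that its adjoint is contraction. For a pair $e=ij$, put $X_e=x_ix_j$. Then $d_0=\sum_eX_ey_e^*$, summed over unordered pairs. The anticommutation relations give

$$d_0d_0^*+d_0^*d_0=\sum_eX_eX_e^*+\sum_{e,f}y_f\,[X_f^*,X_e]\,y_e^*.$$

The first sum acts as $a(a-1)/2$. The commutator vanishes for disjoint pairs. For distinct $i,j,l$,

$$[X_{jl}^*,X_{il}]=x_j^*x_i,\qquad[X_{il}^*,X_{il}]=x_i^*x_i+x_l^*x_l-1.$$

For $\xi$ of bidegree $(a,b)$, write $\xi_{il}=y_{il}^*\xi$. We obtain

$$\|d_0\xi\|^2+\|d_0^*\xi\|^2=\frac{a(a-1)}2\|\xi\|^2+\sum_l\Big\|\sum_{i\ne l}x_i\xi_{il}\Big\|^2-\sum_{i<l}\|\xi_{il}\|^2.$$

The last sum is at most $b\|\xi\|^2$. If $\xi$ is closed and orthogonal to all exact elements, the left side vanishes, so $\xi=0$. □

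### C.2 A volume form with many small factors

Assume the hypothesis of Theorem 2. Choose an open ball $B\subset Q$ on which the $F_{ij}$ are independent. Let

$$V=\{Y\in\mathbb R^{N\times kN}:YY^\top=I\},\qquad E=B\times V,\qquad\theta=dY+AY.$$

The manifold $V$ is compact.

**Lemma C.2 (weighted volume form).** There is a compactly supported $m$-form $\Omega$ on $E$ with two properties:

1. $\int_Bs^*\Omega=1$ for every smooth section $s(g)=(g,Y(g))$.
2. $\Omega$ is a finite sum of bounded functions times wedge products of $dg_i$'s and at least $m-r$ entries of $\theta$.

*Proof.* Let $H$ be the span of the $dg_i$, and let $\Theta$ be the span of the entries of $\theta$. Since $A$ is skew, $-A_vY$ is tangent to $V$. Thus $\Theta$ is the annihilator of the rank-$m$ distribution $\{(v,-A_vY)\}$, and $T^*E=H\oplus\Theta$. Give $\Lambda^aH\otimes\Lambda^b\Theta$ bidegree $(a,b)$.

We have $d\theta=FY-A\wedge\theta$. So $d$ has components of bidegrees $(2,-1)$, $(1,0)$ and $(0,1)$. Call the first one $d_0$. It is an antiderivation that is linear over functions, with $d_0H=0$ and $d_0\theta=FY$.

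Independence of the $F_{ij}$ says that the entries of $F$ span $\Lambda^2H$. Since $F=(FY)Y^\top$, the map $d_0:\Theta\to\Lambda^2H$ is onto. At each point, a suitable basis of $\Theta$ therefore identifies $d_0$ with the operator of Lemma C.1. In particular, $d_0$ has constant rank in each bidegree, so it has a smooth pointwise right inverse on its image.

Start with $\Omega=\zeta(g)\,dg_1\wedge\dots\wedge dg_m$, where $\zeta\in C_c^\infty(B)$ has integral one. This form is closed. Suppose that the nonzero component of $\Omega$ with largest $a$ has $a>r$. Then $m-a<a(a-1)/2$. That component is $d_0$-closed, because nothing else contributes to $d\Omega$ in bidegree $(a+2,m-a-1)$.

By Lemma C.1, the component equals $d_0\xi$ for a smooth compactly supported $\xi$ of bidegree $(a-2,m-a+1)$. Replace $\Omega$ by $\Omega-d\xi$. The form stays closed, and its largest $a$ decreases. By Stokes' theorem, its integral over each section is unchanged.

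After finitely many steps, only components with $a\le r$ remain. A finite partition of unity on the compact support gives the representation in (2). □

### C.3 Proof of the bounds in Theorem 2

Take a safe partition and its frames. Put

$$\eta_j=\frac{\varphi_j}{(\sum_i\varphi_i^2)^{1/2}},\qquad Y=(\eta_1S_1,\dots,\eta_kS_k).$$

Then $YY^\top=I$, so $Y$ defines a section $s$. Along it,

$$s^*\theta=(\eta_j\nabla S_j)_j+(d\eta_j\,S_j)_j.$$

The first term is $O(\varepsilon)$. The entries of the second are $O(|d\varphi|)$ and lie in the span of the $d\varphi_j$. A nonzero wedge product contains at most $k-1$ of them. Lemma C.2 therefore gives

$$1=\int_Bs^*\Omega\lesssim\varepsilon^{\,m-r-k+1}\int_Q(1+|d\varphi|)^{k-1}.\tag{13}$$

With (7), this proves the bound on $\sigma_k$. For $k=2$, it proves the bound on $P_2$ when $m-r\ge2$. When $m-r=1$, that bound follows from Theorem 1. □

### C.4 Gaussian curvature is independent everywhere

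Write $\gamma'_\mu=\partial_\mu\gamma_\mu$. The $2m$ functions $\gamma_{g_i},\gamma'_{g_i}$ are independent: after division by a common Gaussian, a relation among them is a vanishing sum of distinct exponentials with affine coefficients.

Let $\nu_i$ be the component of $\gamma'_{g_i}$ orthogonal to all the $\gamma_{g_l}$. The $\nu_i$ are independent, so by compactness of $Q$,

$$\Big\|\sum_iv_i\,\nu_i\otimes c_i\Big\|^2\gtrsim\sum_iv_i^2|c_i|^2\gtrsim|v|^2|c|^2\qquad(c\in\Gamma).$$

This is (1). With $D$ the one-channel Gram matrix and $e_i$ the standard basis, (2) becomes

$$F_{ij}=\langle\nu_i,\nu_j\rangle\,\big[D^{-1/2}(e_ie_j^\top-e_je_i^\top)D^{-1/2}\big]\otimes I_p.\tag{14}$$

It remains to show that $\langle\nu_i,\nu_j\rangle\ne0$. Since $\langle\gamma_\mu,\gamma_t\rangle=\sqrt\pi\,e^{-(\mu-t)^2/4}$, the function

$$h(t)=e^{t^2/4}\langle\nu_i,\gamma_t\rangle$$

is a combination of $e^{g_1t/2},\dots,e^{g_mt/2}$ and $te^{g_it/2}$. The last coefficient is nonzero. By the usual induction with Rolle's theorem, $h$ has at most $m$ real zeros, counted with multiplicity. It vanishes at $g_1,\dots,g_m$, so these zeros are simple. Hence

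$$\langle\nu_i,\nu_j\rangle=\langle\nu_i,\gamma'_{g_j}\rangle=e^{-g_j^2/4}h'(g_j)\ne0.$$

This completes the proof of Theorem 2. □

**Centers in $\mathbb R^e$.** Condition (1) follows from the same independence argument. Restrict to an $n$-dimensional slice on which each center moves along the first axis. Restriction cannot increase coupling, and (14) holds on the slice.

For $e\ge2$, the products $\langle\nu_i,\nu_j\rangle$ are analytic on the connected space of distinct centers. When all centers lie on the first axis, a common transverse Gaussian factors out, so the products are nonzero by the calculation above. They are therefore all nonzero on a dense set. Theorem 2 applies to the slice through any such interior point of $Q$.

## D Characteristic Forms and Sharp Exponents

### D.1 Proof of Theorem 4

**Upper bound for $N=2$.** Identify $\mathbb R^2$ with $\mathbb C$. Then $A=i\omega$ for a real one-form $\omega$, which we extend to $\mathbb R^m$ with compact support. The frame $e^{iu}$ has $\|\nabla e^{iu}\|=|du+\omega|$.

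Take $R=\varepsilon$ and $\delta=\varepsilon^{k/(k-1)}$. The zero function is $(\lambda_0,\delta)$-slow on $\mathbb R^m$, with $\lambda_0=1+\sup|\omega|$. Apply Lemma B.1 a total of $k-1$ times, each time to the remaining set. The constants obey

$$\lambda_{l+1}=L\big(\lambda_l\varepsilon^{1/(k-1)}+\beta\varepsilon\big),$$

so $\lambda_{k-1}\lesssim\varepsilon$ on the final remainder.

Each of the $k-1$ removed sets is $(\varepsilon,\delta)$-scattered. On a piece inside $B(z,\varepsilon)$, use the function $\ell_z$. By (9), this defines a $(\beta\varepsilon,\delta)$-slow function on that set. Lemmas B.2 and A.1 now give $k$ charts with coupling $O(\varepsilon)$ and radius $\delta/8$.

**The phase head.** Write $s(z)=(\sqrt{1-|z|^2},z)$ and $z_b=x_b+iy_b$. Suppose $\partial_vs$ is a complex multiple of $s$. The first coordinate makes the multiple real, and $|s|=1$ then makes it zero. So $v=0$, and (1) holds by compactness. The connection is $A=s^*ds=i\omega$, with

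$$\omega=\sum_b(x_b\,dy_b-y_b\,dx_b).$$

Thus $F^k\ne0$ exactly when $2k\le m$.

**The case $2k\le m$.** All matrices commute, so (8) becomes the exact scalar identity $F=G+d\alpha$. In particular, $G$ is closed. Since $G^k=0$,

$$F^k=F^k-G^k=d\Big(\alpha\wedge\sum_{l=0}^{k-1}F^l\wedge G^{k-1-l}\Big).$$

Pair this with a fixed form, supported in the interior of $Q$, whose pairing with $F^k$ is nonzero. Integration by parts gives

$$1\lesssim\varepsilon\int_Q(1+\varepsilon|d\varphi|)^{k-1},\qquad\text{hence}\qquad\int_Q|d\varphi|^{k-1}\gtrsim\varepsilon^{-k}.$$

By (7), $\sigma_k\gtrsim\varepsilon^{-k/(k-1)}$. Taking $k=2$ gives $P_2\gtrsim\varepsilon^{-2}$ for $m\ge4$.

**The case $2k>m$.** Apply Lemma B.3 to the $m/2\le k-1$ variables $x_b$. For each label, let $u_b$ be its slowing functions and put $u=\sum_b(x_b-2u_b)y_b$. Then

$$du+\omega=2\sum_b(x_b-u_b)\,dy_b-2\sum_by_b\,du_b.$$

On $Q$, this is $O(\varepsilon)$ whenever $x$ is within $\varepsilon/(4k)$ of that label's class. So $\sigma_k\lesssim\varepsilon^{-1}$. Theorem 1 gives the matching lower bound, and also the lower bound on $P_2$ for $m=2$. □

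### D.2 Proof of Proposition 3

Choose a smooth degree-one map $\nu:\mathbb R^m\to S^m$ that is constant outside a compact subset of the interior of $Q$. Since $\mathbb R^m$ is contractible, the spaces $\nu(g)^\perp$ have a smooth oriented orthonormal basis $U_0(g)$. Put

$$s(g)=\frac{(1,g)}{|(1,g)|},\qquad\Phi=s\otimes U_0.$$

The term $\partial_vs\otimes U_0c$ is orthogonal to $s\otimes\mathbb R^{m+1}$. It gives (1) with $\Gamma=\mathbb R^m\setminus\{0\}$.

The connection $A=U_0^\top dU_0$ is the pulled-back Levi-Civita connection of the sphere. Hence $F$ has compact support in the interior of $Q$, and $\int_Q\operatorname{Pf}(F)\ne0$ by the Gauss–Bonnet theorem.

Let $F_t$ be the curvature of $A-t\alpha$. By (8), $F_t=(1-t)F+tG+O(\varepsilon^2)$. With $\operatorname{Pf}$ polarized, the Chern–Weil transgression formula reads

$$\operatorname{Pf}(F)-\operatorname{Pf}(F_1)=dT,\qquad T=\frac m2\int_0^1\operatorname{Pf}(\alpha,F_t,\dots,F_t)\,dt.$$

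Choose a cutoff $\zeta$, supported in the interior of $Q$, that equals one near the support of $F$. Then

$$\int\operatorname{Pf}(F)=\int\zeta\operatorname{Pf}(F_1)-\int d\zeta\wedge T.$$

On the support of $d\zeta$ we have $F_t=tG+O(\varepsilon^2)$. There, a term of $T$ with $l$ factors $G$ is $O(\varepsilon^{m-1-l}|d\varphi|^l)$. Everywhere, a term of $\operatorname{Pf}(F_1)$ with $l$ such factors is $O(\varepsilon^{m-l}|d\varphi|^l)$. Terms with $l\ge k$ vanish. Therefore

$$1\lesssim\varepsilon^{m-k}\int_Q(1+|d\varphi|)^{k-1}.$$

By (7), $\sigma_k\gtrsim\varepsilon^{-(m-k)/(k-1)}=\varepsilon^{\,1-(m-1)/(k-1)}$. □
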